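# Measures of Shape with Convex Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many dimensions a functional with convex level sets (CxLS) needs in order to determine a measure of shape, that is, a non-constant location-scale invariant functional. We work on distributions with a positive density and a finite $k$-th moment, $k>1$, and assume that all functionals are continuous in a weighted total variation norm. One dimension never suffices. If a measure of shape has CxLS jointly with one other functional, then it is monotone in van Zwet's skewness order, and we give the explicit form of all but countably many of its level sets. At least three dimensions are needed for the moment skewness, and for every measure of shape that is invariant under reflection and non-constant on symmetric distributions. The bounds are sharp: we construct a measure of skewness that is elicitable in dimension two, and a measure of kurtosis that is elicitable in dimension three.

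**Keywords:** convex level sets, elicitation complexity, skewness, kurtosis, convex transform order

## 1 Introduction

A functional $\Gamma$ on a convex set of distributions has *convex level sets* (CxLS) if each set $\{F:\Gamma(F)=r\}$ is convex. It is *elicitable* if, for some score $S$, the value $\Gamma(F)$ is always the unique minimizer of $r\mapsto\int S(r,y)\,\mathrm dF(y)$. Elicitability implies CxLS (Osband (1985)). A quantity without CxLS can therefore be scored only through an auxiliary report, usually a longer one.

Wang and Wei (2020) observed that deviation measures lack CxLS, although many acquire it as one half of a pair. For the moment skewness $\mathrm{SK}$ they use the triplet $(\mathbb E,\mathrm{SD},\mathrm{SK})$; see their Proposition 2.4 and Examples 2.6 and 4.6. We ask whether the triplet can be shortened, either for $\mathrm{SK}$ or for any other description of shape.

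Fix a real number $k>1$. Let $\mathcal M$ be the set of distributions on $\mathbb R$ with an a.e. positive density and a finite $k$-th moment. We identify distributions with densities. Unless stated otherwise, continuity refers to the norm
$$\|v\|_k=\int(1+|x|^k)|v(x)|\,\mathrm dx .$$
It is implied by weak continuity, and by Wasserstein continuity of order at most $k$.

**Definition 1.1.** A *measure of shape* is a continuous, non-constant $T:\mathcal M\to\mathbb R$ such that $T(aX+b)=T(X)$ for $a>0$ and $b\in\mathbb R$. It is *of kurtosis type* if, in addition, $T(-X)=T(X)$ and $T$ is non-constant on symmetric distributions. The *CxLS dimension* of $T$ is the least $d$ such that $T$ is a function of a continuous $\Gamma:\mathcal M\to\mathbb R^d$ with CxLS.

Some regularity of $\Gamma$ is needed, because any injection of $\mathcal M$ into $\mathbb R$ has CxLS. We do not require $\Gamma$ to be differentiable, identifiable or equivariant.

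The study of report dimension goes back to Lambert et al. (2008). Frongillo and Kash (2021) derive lower bounds for identifiable reports from the affine geometry of level sets, a viewpoint that we also use. The closest result on shape is due to Jia (2026): on a finite outcome space, the $n$-th standardized moment needs exactly $n$ reports when the score and the report map are $C^1$. Our bounds concern a different domain, need no score, and cover all measures of shape at once. For signed Choquet integrals, Wang and Wei (2020) showed that CxLS forces monotonicity in dimension one (their Corollary 3.3), and they determined the possible partners of Value-at-Risk (their Theorem 5.3). Both results turn out to have counterparts for shape.

The paper makes two contributions. First, in Section 3, we find the level sets of measures of shape with CxLS dimension two (Theorem 3.1). We deduce that if $(\rho,T)$ has CxLS for any continuous $\rho$, then $T$ or $-T$ is increasing in the skewness order of van Zwet (1964) (Theorem 3.2). Neither component is prescribed in this result. Second, in Section 4, we prove that $\mathrm{SK}$ and all measures of kurtosis type need at least three dimensions (Theorem 4.1). Thus the triplet of Wang and Wei is optimal for $\mathrm{SK}$. A different measure of skewness is nevertheless elicitable in dimension two on the same domain, and a measure of kurtosis is elicitable in dimension three. Section 2 introduces the examples that appear in the characterization. All proofs are in the Appendix.

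### Notation

We write $T(X)$ for the value of $T$ at the distribution of $X$. Let $x_\pm=\max(\pm x,0)$, with $x_\pm^0=\mathbb 1_{\{\pm x>0\}}$. Monotonicity is meant in the non-strict sense. For $F,G\in\mathcal M$, the *convex transform order* $F\le_cG$ means that $G^{-1}\circ F$ is convex. Being increasing in this order is the usual axiom for a measure of skewness (van Zwet (1964), Oja (1981)).

Let $\omega(x)=(1+x^2)^{-(k+2)/2}$. Denote by $\mathcal D$ the set of densities $f$ for which $f/\omega$ is continuous and positive, with a common limit in $(0,\infty)$ at $\pm\infty$. This set is convex, location-scale invariant and dense in $\mathcal M$.

## 2 Examples of measures of shape in dimension two

For $p\in[0,k]$ and $\kappa>0$, let $Q_{p,\kappa}(X)$ be the unique $m$ with
$$\mathbb E(X-m)_+^p=\kappa\,\mathbb E(X-m)_-^p .$$
These are the power quantiles of Chen (1996). They are quantiles for $p=0$ and expectiles for $p=1$.

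Let $\Theta$ be the set of $\theta=(p,q,\kappa,\lambda)$ with $0\le p\le q\le k$, $q>0$, $p<k$ and $\kappa,\lambda>0$. Define
$$\psi_\theta(x)=x_+^p-\kappa\lambda^px_-^p,\qquad \tilde\psi_\theta(x)=x_+^q-\kappa\lambda^qx_-^q,\qquad \chi_\theta(x)=\psi_\theta(x)L(x_++\lambda x_-),$$
where $L(u)=(u^{q-p}-1)/(q-p)$ if $p<q$, and $L(u)=\log u$ if $p=q$. All three functions are bounded by a multiple of $1+|x|^k$. Hence
$$m_\theta=Q_{p,\kappa\lambda^p}\qquad\text{and}\qquad\Delta_\theta(X)=\mathbb E\,\chi_\theta(X-m_\theta(X))$$
are continuous on $\mathcal M$. Since $\mathbb E\psi_\theta(X-m_\theta(X))=0$, we have $\Delta_\theta(aX+b)=a^q\Delta_\theta(X)$ for $a>0$.

If $p<q$, then $\chi_\theta=(\tilde\psi_\theta-\psi_\theta)/(q-p)$, and so
$$\operatorname{sign}\Delta_\theta=\operatorname{sign}\,(Q_{q,\kappa\lambda^q}-Q_{p,\kappa\lambda^p}).\tag{1}$$
Thus $\Delta_\theta$ vanishes exactly where two power quantiles of different orders coincide. The case $p=q$ is the limit in which the orders merge.

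**Proposition 2.1.** *Let $\theta\in\Theta$.*

*(i) $T_\theta(X)=\Delta_\theta(X)/\mathbb E|X-m_\theta(X)|^q$ is a measure of shape, and $(m_\theta,T_\theta)$ has CxLS.*

*(ii) If $F\le_cG$ and $\Delta_\theta(F)\ge0$, then $\Delta_\theta(G)\ge0$.*

**Example 2.2.** (i) For $\theta=(0,1,1,1)$, we obtain the skewness of Groeneveld and Meeden (1984), paired with the median:
$$T_\theta(X)=\frac{\mathbb EX-\mathrm{Median}(X)}{\mathbb E|X-\mathrm{Median}(X)|}.$$

(ii) For $\theta=(1,2,1,1)$, $T_\theta$ is the difference of the two semivariances divided by the variance. It is paired with the mean.

## 3 Main results in dimension two

Apart from countably many levels, the zero sets of the $\Delta_\theta$ are the only building blocks available in dimension two.

**Theorem 3.1.** *Suppose that a measure of shape $T$ is a function of a continuous $\Gamma:\mathcal M\to\mathbb R^2$ with CxLS. For all $t$ outside a countable set, $\{F\in\mathcal D:T(F)=t\}$ is a disjoint union of sets $\{F\in\mathcal D:\Delta_\theta(F)=0\}$ with $\theta\in\Theta$. For each such $\theta$ and each $m\in\mathbb R$, the set $\{F\in\mathcal D:\Delta_\theta(F)=0,\ m_\theta(F)=m\}$ is a level set of $\Gamma|_{\mathcal D}$.*

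The union may have several members, as happens for $|T_\theta|$. If $T$ is itself a component of $\Gamma$, it has only one.

**Theorem 3.2.** *Let $T$ be a measure of shape, and suppose that $(\rho,T)$ has CxLS for some continuous $\rho:\mathcal M\to\mathbb R$. There is $\sigma\in\{-1,1\}$ such that, for all but countably many $t\in T(\mathcal M)$, some $\theta(t)\in\Theta$ satisfies*
$$\operatorname{sign}\,(T(F)-t)=\sigma\operatorname{sign}\Delta_{\theta(t)}(F),\qquad F\in\mathcal M.\tag{2}$$
*Moreover, $\sigma T$ is increasing in the convex transform order.*

No order appears among the assumptions of Theorem 3.2, yet they force $\sigma T$ to be a measure of skewness. By Proposition 2.1, every $\theta\in\Theta$ can occur in (2). The example $\max(T_\theta,0)$ shows that exceptional values must be allowed.

Prescribing the partner gives a complete list. We state it for the quantile $\mathrm{VaR}_\alpha$.

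**Corollary 3.3.** *Let $\alpha\in(0,1)$ and let $T$ be a measure of shape. Then $(\mathrm{VaR}_\alpha,T)$ has CxLS if and only if, for some $q\in(0,k]$, $T$ is a monotone function of*
$$R_q(X)=\frac{\mathbb E(X-\mathrm{VaR}_\alpha(X))_+^q}{\mathbb E(X-\mathrm{VaR}_\alpha(X))_-^q}.$$

## 4 Lower bounds and elicitability

### 4.1 Lower bounds

Bowley's skewness is $(x_1-2x_2+x_3)/(x_3-x_1)$, where $x_1<x_2<x_3$ are the quartiles.

**Theorem 4.1.** *(i) Every measure of shape has CxLS dimension at least two.*

*(ii) Every measure of shape of kurtosis type has CxLS dimension at least three.*

*(iii) The moment skewness (for $k\ge3$) and Bowley's skewness have CxLS dimension exactly three.*

These are also lower bounds on the dimension of any continuous elicitable functional that determines $T$.

### 4.2 Elicitable functionals attaining the bounds

Our first score is modelled on two-piece likelihoods; see Fernández and Steel (1998). A likelihood would raise the two weights to the power $q$. We use a smaller power, which makes the minimizer unique for every non-degenerate distribution.

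**Proposition 4.2.** *Let $1<q\le k$. On the non-degenerate distributions with a finite $q$-th moment, the score*
$$S(m,z,y)=(1+e^{-z})^{(q-1)/2}(y-m)_+^q+(1+e^{z})^{(q-1)/2}(y-m)_-^q$$
*elicits a pair $(\mu,Z)$ that is continuous on $\mathcal M$. On $\mathcal M$, $Z$ is a measure of shape, satisfies $Z(-X)=-Z(X)$, and is increasing in the convex transform order.*

For $q=3$, the domain is exactly that of $(\mathbb E,\mathrm{SD},\mathrm{SK})$ in Wang and Wei (2020).

Our second score applies the Bayes risk construction of Frongillo and Kash (2021) to a location-scale likelihood.

**Proposition 4.3.** *On the non-degenerate distributions with a finite mean, the score*
$$S(a,b,z,y)=ae^{-z}\Big(\sqrt{1+(ay-b)^2}-z-1\Big),\qquad a>0,\ b,z\in\mathbb R,$$
*elicits a triplet that is continuous on $\mathcal M$. Its last component $K$ is a measure of shape of kurtosis type. If $X$ is symmetric about $0$, $\varphi$ is odd, $\varphi(x)/x$ is positive and increasing on $(0,\infty)$, and $\varphi(X)$ is integrable, then $K(\varphi(X))\ge K(X)$.*

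The last assertion includes monotonicity in van Zwet's kurtosis order, in which $\varphi$ is convex on $[0,\infty)$.

## 5 Discussions

For continuous functionals on $\mathcal M$, the least possible dimension is two for skewness and three for kurtosis. The answer is the same whether one asks for CxLS or for elicitability.

The proofs use densities with power tails. They do not cover reports defined only for bounded or light-tailed distributions. Theorem 3.2 gives the form of the individual level sets, but for a general partner we have not determined which families $t\mapsto\theta(t)$ fit together, or which of these are elicitable. The analogous question for affine invariant functionals on $\mathbb R^n$ is also left open.

## A Proofs of the main results

### A.1 Preliminaries and proofs in Section 2

Let $E$ be the space of functions $v$ for which $v/\omega$ is continuous with a common finite limit $\Lambda(v)$ at $\pm\infty$. With $\|v\|_E=\sup|v/\omega|$, it is a separable Banach space, and $\|\cdot\|_k$ is bounded by a multiple of $\|\cdot\|_E$. The positive multiples of members of $\mathcal D$ form an open convex cone $P\subset E$. We extend functionals to $P$ by normalization, so that CxLS makes level sets convex cones.

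The group of maps $x\mapsto ax+b$, $a>0$, acts on $E$ by $(gv)(x)=v((x-b)/a)/a$. The action preserves $P$ and is strongly continuous. Its smooth vectors therefore form a dense invariant subspace $E_\infty$, which contains $C_c^\infty(\mathbb R)$. The generators are the operators $\xi v=-((\alpha x+\beta)v)'$, which form a two-dimensional space $\mathfrak g$.

We say that $f$ *annihilates* a space of functions $W$ if $\int\psi f=0$ for all $\psi\in W$. Put
$$W_{\theta,m}=\operatorname{span}\{\psi_\theta(\cdot-m),\chi_\theta(\cdot-m)\},\qquad A_{\theta,m}=\{f\in P:f\text{ annihilates }W_{\theta,m}\}.$$
Let $P_\theta^-$, $C_\theta$ and $P_\theta^+$ be the subsets of $P$ on which $\Delta_\theta$ is negative, zero and positive. Then $C_\theta=\bigcup_mA_{\theta,m}$. For fixed $f\in P$, dominated convergence shows that $m_\theta(f)$ and $\Delta_\theta(f)$ are continuous in $\theta$.

**Lemma A.1.** *(i) Let $W$ be a finite-dimensional space of measurable functions, each bounded by a multiple of $1+|x|^k$. Some $f\in P$ annihilates $W$ if and only if $W$ contains no non-zero non-negative function.*

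*(ii) A convex cone in $P$ that is relatively $\|\cdot\|_k$-closed and contains an orbit of the group equals $P$.*

*(iii) Each $C_\theta$ is non-empty, path connected and invariant under the group. For all $\theta,\theta'$, both $P_\theta^+\cap P_{\theta'}^+$ and $P_\theta^-\cap P_{\theta'}^-$ are non-empty.*

*(iv) A member of $W_{\theta,m}$ that is real analytic at $m$ is a polynomial that is odd about $m$. If $m\ne m'$, then $W_{\theta,m}\cap W_{\theta',m'}=\{0\}$.*

*Proof.* (i) Necessity is clear. If the annihilator of $W$ in $E$ misses the open cone $P$, separation gives a non-zero functional that vanishes on the annihilator and is non-negative on $P$. It is a non-negative member of $W$.

(ii) Suppose that $|\psi|\le C(1+|x|^k)$ and $\int\psi(ax+b)f(x)\,\mathrm dx\ge0$ for all $a>0$ and $b$. Integrating against a non-negative test function of $b$ and letting $a\downarrow0$ gives $\psi\ge0$ a.e. By the Hahn–Banach theorem, the $\|\cdot\|_k$-closed convex cone generated by the orbit of $f$ contains $P$.

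(iii) Every non-zero member of $W_{\theta,0}$ has opposite signs near $+\infty$ and $-\infty$. So the convex set $A_{\theta,0}$ is non-empty by (i), and $C_\theta$ is the union of its translates. Invariance follows from the scaling of $\Delta_\theta$.

Take $f\in\mathcal D$ and let $X$ have density $(1-\varepsilon)f+\varepsilon f(\cdot-N)$. We show that $\Delta_\theta(X)>0$ if $\varepsilon$ is small and then $N$ is large. If $p=0$, the quantile $m_\theta(X)$ stays bounded as $N\to\infty$, so $\Delta_\theta(X)\to\infty$. If $p>0$, then $X/N$ converges to a Bernoulli distribution in the Wasserstein distance of order $k$, and
$$\Delta_\theta(X/N)\to\varepsilon(1-m)^p\big(L(1-m)-L(\lambda m)\big),$$
where $\varepsilon(1-m)^p=(1-\varepsilon)\kappa(\lambda m)^p$. This limit is positive for small $\varepsilon$, since $m\to0$ as $\varepsilon\to0$. One choice of $\varepsilon$ and $N$ serves both $\theta$ and $\theta'$. A shift by $-N$ gives negative values in the same way.

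(iv) Take $m=0$. On $(0,\infty)$ the function is a combination of $x^p$ and $x^q$, or of $x^p$ and $x^p\log x$. Analyticity leaves only terms $x^j$ with integer $j$, and the same polynomial must describe the function on $(-\infty,0)$. Hence $(-1)^j=-\kappa\lambda^j$ for each term, so $j$ is odd. If $m\neq m'$, a common member of the two spaces is analytic at both points. A polynomial that is odd about two different points is zero. ∎

We use the cut criterion of Karlin and Novikoff (1963) in the following form. Suppose that $U$ and $\tilde U$ have the same finite mean, and that the quantile function of $\tilde U$ is at most that of $U$ below some level and at least that of $U$ above it. Then $\mathbb Eh(U)\le\mathbb Eh(\tilde U)$ for convex $h$.

*Proof of Proposition 2.1.* (i) The functional $T_\theta$ is continuous and invariant, and it takes both signs by Lemma A.1(iii). The level set of $(m_\theta,T_\theta)$ at $(m,t)$ is given by $\mathbb E\psi_\theta(X-m)=0$ and $\mathbb E[\chi_\theta(X-m)-t|X-m|^q]=0$. Both equations are linear in the distribution.

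(ii) Let $X\sim F$ and $Y=\varphi(X)\sim G$, with $\varphi$ convex and strictly increasing. Translate so that $m_\theta(X)=m_\theta(Y)=0$.

If $p=0$, then $\varphi(0)=0$, so $\varphi(x)\ge ax$ for some $a>0$ and all $x$. Hence $\mathbb E\tilde\psi_\theta(Y)\ge a^q\mathbb E\tilde\psi_\theta(X)\ge0$.

If $p>0$, rescale $Y$ so that $\mathbb EY_+^p=\mathbb EX_+^p$. Then also $\mathbb EY_-^p=\mathbb EX_-^p$. The interval $\{x:\varphi(x)\le x\}$ contains $0$. Otherwise $\varphi(x)>x$ on one of the two closed half-lines, which contradicts one of these equalities. The cut criterion now applies to the positive and negative parts separately, and gives
$$\mathbb Eh(Y_+^p)\ge\mathbb Eh(X_+^p),\qquad\mathbb Eh(\lambda^pY_-^p)\le\mathbb Eh(\lambda^pX_-^p)$$
for the convex function $h(u)=uL(u^{1/p})$, $h(0)=0$. Since $\Delta_\theta(X)=\mathbb Eh(X_+^p)-\kappa\mathbb Eh(\lambda^pX_-^p)$, and likewise for $Y$, we get $\Delta_\theta(Y)\ge\Delta_\theta(X)\ge0$. ∎

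### A.2 Proofs in Section 3

The first lemma shows that level sets are large.

**Lemma A.2.** *Let $\Gamma:\mathcal M\to\mathbb R^d$ be continuous with CxLS, and let $B$ be a non-empty level set of $\Gamma$ in $P$. Then $V=\operatorname{span}B$ is closed in $E$ and has codimension at most $d$, and $B$ has non-empty interior in $V$. If the codimension is $d$, then $B=V\cap P$.*

*Proof.* For $f\in B$, let $V_f$ be the set of $v$ with $f\pm\varepsilon v\in B$ for some $\varepsilon>0$. It is a linear space containing $f$. On a small sphere in any $(d+1)$-dimensional subspace, the Borsuk–Ulam theorem gives $v$ with $\Gamma(f+v)=\Gamma(f-v)$. By CxLS, $v\in V_f$. Thus $V_f$ has codimension at most $d$.

For small $\varepsilon$, the set $N=\{v:\|v\|_E\le\varepsilon,\ f\pm v\in B\}$ is closed. Its sum with the closed unit ball of a finite-dimensional complement of $V_f$ is closed, convex, symmetric and absorbing. By Baire's theorem, this sum is a neighbourhood of $0$. Hence the projection onto the complement along $V_f$ is bounded, $V_f$ is closed, and $N$ is a neighbourhood of $0$ in $V_f$.

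Choose $f\in B$ for which the codimension of $V_f$ is least. For $f'\in B$, the space $V_{(f+f')/2}$ contains $V_f$ and $f'-f$. So $f'\in V_f$, and $V=V_f$. If the codimension is $d$, then $V_{f'}=V$ for all $f'\in B$. In that case $B$ is open and closed in the connected set $V\cap P$. ∎

The next lemma is the main step. If the group moved a level set of $\Gamma$ in all transverse directions, then $T$ would be constant on an open set. Ruling this out forces the level set to have a symmetry.

**Lemma A.3.** *Under the assumptions of Theorem 3.1, for all $t$ outside a countable set, every non-empty level set of $\Gamma$ in $P$ on which $T=t$ has the form $A_{\theta,m}$.*

*Proof.* A real function on a separable metric space has only countably many local extreme values. Let $t$ not be such a value for $T$ on $(P,\|\cdot\|_E)$, and let $B$ be a level set as in the statement. By Lemma A.2, $V=\operatorname{span}B$ is the kernel of a continuous linear surjection $\ell:E\to\mathbb R^c$ with $c\le2$. Moreover, there is an open ball $O\subset P$ with $\emptyset\ne O\cap V\subset B$. The choice of $t$ gives $c\ge1$.

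*Step 1. For every $v\in V\cap E_\infty$, the map $\xi\mapsto\ell(\xi v)$ from $\mathfrak g$ to $\mathbb R^c$ is not onto.*

Suppose that it is onto for some $v=f\in O\cap V\cap E_\infty$. Then it is invertible on a $c$-dimensional subspace of $\mathfrak g$. On a small closed ball about $0$ in that subspace, $e^\xi f$ stays in $O$, and $\xi\mapsto\ell(e^\xi f)$ has non-zero Brouwer degree at $0$. Both properties persist when $f$ is replaced by any $\tilde f$ close to it in $E$. Hence $e^\xi\tilde f\in O\cap V$ for some $\xi$, and $T(\tilde f)=t$. So $T$ is constant near $f$, contrary to the choice of $t$.

The $c\times c$ minors of the map are polynomials in $v$. They vanish on $O\cap V\cap E_\infty$, which is non-empty because $E_\infty$ is dense and $V$ is closed with finite codimension. They therefore vanish on $V\cap E_\infty$.

*Step 2. We have $c=2$.*

If $c=1$, Step 1 shows that each $\ell\circ\xi$ is a multiple of $\ell$ on $E_\infty$. Integrating, $\ell\circ g$ is a positive multiple of $\ell$ for every group element $g$. Translations are commutators, so they preserve $\ell$. Thus $\ell$ is a multiple of Lebesgue measure on $C_c(\mathbb R)$. As $C_c(\mathbb R)$ is dense in $\ker\Lambda$, we get $\ell(v)=c_1\int v+c_2\Lambda(v)$. A dilation by $a$ preserves the first term and multiplies the second by $a^{k+1}$, so $c_1c_2=0$. Then $\ell$ has no zero in $P$, a contradiction.

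By Lemma A.2, it follows that $B=V\cap P$.

*Step 3. The map $\ell$ is bounded for $\|\cdot\|_k$.*

Otherwise, by taking positive or negative parts, we find $v_n\ge0$ in $E$ with $\|v_n\|_k\to0$ and $\ell(v_n)\to u\ne0$. Let $J$ be a linear right inverse of $\ell$, and let $f\in B$. For small $\varepsilon>0$, the functions $f-\varepsilon J\ell(v_n)+\varepsilon v_n$ lie in $B$. They converge in $\|\cdot\|_k$ to $f-\varepsilon Ju\in P\setminus B$, which contradicts the continuity of $\Gamma$.

So $B$ is the annihilator in $P$ of a two-dimensional space $W$ of functions bounded by multiples of $1+|x|^k$. Every non-zero member of $W$ changes sign.

*Step 4. Some non-zero operator $(\alpha x+\beta)\frac{\mathrm d}{\mathrm dx}$ maps $W$ into itself, in the sense of distributions.*

By Step 1, the bilinear forms $(\xi,\psi)\mapsto\int\psi\,\xi v$ on $\mathfrak g\times W$, for $v\in V\cap E_\infty$, form a linear space of singular $2\times2$ matrices. Such matrices have a common left null vector or a common right null vector, because two rank-one matrices with different kernels and different ranges have an invertible sum.

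A common null vector $\xi$ gives the claim, since a linear functional on $E_\infty$ that vanishes on $V\cap E_\infty$ is represented by a member of $W$. For the same reason, a common null vector $\psi$ satisfies $\psi',x\psi'\in W$. As $\psi$ changes sign, $\psi'$ is not a multiple of $\psi$. Hence $W=\operatorname{span}\{\psi,\psi'\}$ and $(x-m)\psi'=r\psi$ for some $m,r\in\mathbb R$. Differentiation gives $(x-m)\psi''=(r-1)\psi'$, and the claim holds again.

*Step 5. Identification of $W$.*

Suppose that $\alpha=0$. A real eigenvalue would give an exponential in $W$, which does not change sign. So the eigenvalues are non-real, and polynomial growth gives $W=\operatorname{span}\{\cos bx,\sin bx\}$ for some $b>0$. The corresponding sets $B$ are dilations of one another. This case therefore occurs for at most one $t$.

Suppose that $\alpha\ne0$. Translate $B$, which does not change $T$, so that $W$ is invariant under $D=x\frac{\mathrm d}{\mathrm dx}$.

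Consider two such spaces $W,W'$ on which $D$ has non-real eigenvalues. On each half-line, with $y=\log|x|$, a member of $W+W'$ is a sum of two exponentials in $y$ multiplied by sinusoids of non-zero frequency. If it does not vanish there, its leading part is an exponential times a non-zero trigonometric polynomial with mean zero. So it takes negative values. By Lemma A.1(i), some $f\in P$ annihilates both spaces, and the two values of $T$ agree. This case also occurs for at most one $t$.

In the remaining case $D$ has real eigenvalues $p\le q$. An eigenfunction for $p$ is a combination of $x_+^p$ and $x_-^p$ that changes sign. Thus the eigenspace is spanned by a single function $\psi=x_+^p-\kappa_1x_-^p$ with $\kappa_1>0$.

If $p<q$, the other eigenfunction is $x_+^q-\kappa_2x_-^q$ with $\kappa_2>0$, and we solve $\kappa\lambda^p=\kappa_1$, $\kappa\lambda^q=\kappa_2$. If $p=q$, then $W$ contains a solution of $D\chi=p\chi+\psi$. Modulo $\psi$, it equals $\psi\log|x|+bx_-^p$ for some $b$, and we solve $-\kappa_1\log\lambda=b$, $\kappa\lambda^p=\kappa_1$. In both cases the bound from Step 3 gives $\theta\in\Theta$, and $W=W_{\theta,0}$. ∎

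*Proof of Theorem 3.1.* Let $\Theta_t=\{\theta:T=t\text{ on }C_\theta\}$. Call $t$ *regular* if it belongs to none of the following countable sets:

- the exceptional set of Lemma A.3;
- the local extreme values of $T$ on $\mathcal M$;
- the values $t$ for which some open subset of $\Theta$ meets $\Theta_t$ but no other $\Theta_{t'}$.

The last set is countable because $\Theta$ has a countable base.

Fix a regular $t$. By Lemma A.3 and translation invariance, each $f\in P$ with $T(f)=t$ lies in a level set $A_{\theta,m}$ of $\Gamma$ with $\theta\in\Theta_t$. It remains to prove that
$$\theta,\theta'\in\Theta_t,\quad A_{\theta,m}\cap A_{\theta',m'}\ne\emptyset\quad\Longrightarrow\quad(\theta,m)=(\theta',m').\tag{3}$$

Take $m=0$, let $f$ lie in the intersection, and put $W=W_{\theta,0}$ and $W'=W_{\theta',m'}$. Each space determines its centre by Lemma A.1(iv), and then its parameter as in Step 5. So suppose that $W\ne W'$. We find $v\in E$ annihilating $W'$ such that $\Delta_\theta$ has opposite signs at $f\pm\varepsilon v$ for small $\varepsilon>0$.

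If $W\cap W'\subset\mathbb R\psi_\theta$, then $\chi_\theta\notin W'+\mathbb R\psi_\theta$. Choose $v$ annihilating $W'$ and $\psi_\theta$, with $\int\chi_\theta v=1$.

Otherwise $m'=0$ by Lemma A.1(iv), so $W\cap W'$ is a line invariant under $D$ and different from $\mathbb R\psi_\theta$. Hence $p<q$ and the line is $\mathbb R\tilde\psi_\theta$. Choose $v$ annihilating $W'$, with $\int\psi_\theta v=1$. At $f\pm\varepsilon v$, the first power quantile in (1) is zero and the second has sign $\pm$.

By regularity, $\theta$ is a limit of parameters $\theta_n\in\Theta_{t_n}$ with $t_n\ne t$. For large $n$, $\Delta_{\theta_n}$ also changes sign on the segment joining $f\pm\varepsilon v$. This segment lies in $A_{\theta',m'}$ and meets $C_{\theta_n}$. Hence $t=t_n$, a contradiction. ∎

Let $\Theta^*$ be the union of the $\Theta_t$ over regular $t$. By (3), the sets $C_\theta$, $\theta\in\Theta^*$, are pairwise disjoint.

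**Lemma A.4.** *Write $\theta\prec\theta'$ if $P_\theta^-\cup C_\theta\subset P_{\theta'}^-$, or equivalently $P_{\theta'}^+\cup C_{\theta'}\subset P_\theta^+$. This is a strict total order on $\Theta^*$.*

*Proof.* Only totality needs proof. The sets $P_\theta^\pm\cup C_\theta$ are connected, since from any point one can follow a segment until it first meets $C_\theta$. For $\theta'\neq\theta$, the connected set $C_{\theta'}$ lies in $P_\theta^+$ or in $P_\theta^-$. In the first case, $P_\theta^-\cup C_\theta$ misses $C_{\theta'}$, and it meets $P_{\theta'}^-$ by Lemma A.1(iii). So $\theta\prec\theta'$. In the second case the same argument gives $\theta'\prec\theta$. ∎

*Proof of Theorem 3.2.* We apply the preceding results to $\Gamma=(\rho,T)$. Call $(\theta,\theta')$ a *tie* if $\theta\prec\theta'$ and both belong to $\Theta_t$ for the same regular $t$. Steps 1–3 show that there are no ties.

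*Step 1. A nested sequence of ties.* Suppose that a tie exists, and fix a segment running from the first of its two sets to the second. For parameters $\theta$ between its two members, the first time at which the segment meets $C_\theta$ is strictly increasing in $\theta$. Ties within the given one thus correspond to real intervals. Take a maximal nested family of them. From it, choose a decreasing sequence $(\theta_n,\theta_n')$, possibly constant, whose lengths tend to the infimum and equal it if it is attained. By maximality,
$$\text{no tie }(\theta,\theta')\text{ satisfies }\theta_n\prec\theta\prec\theta'\prec\theta_n'\text{ for all }n.\tag{4}$$

A level set of $\Gamma$ in $P$ that meets $C_{\theta_n}$ is contained in it. Therefore $\rho(C_{\theta_n})$ and $\rho(C_{\theta_n'})$ are disjoint intervals. After passing to a subsequence, and replacing $\rho$ by $-\rho$ if necessary, we have $\rho\le c_n$ on $C_{\theta_n}$ and $\rho\ge c_n$ on $C_{\theta_n'}$, where $c_n\to c\in[-\infty,\infty]$. Let $t_n$ be the value of $T$ on these two sets.

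*Step 2. One level set of $\Gamma$ meets every path from $C_{\theta_1}$ to $C_{\theta_1'}$.* Let $\gamma$ be such a path in $P$. Choose nested intervals $[a_n,b_n]$ as follows. Within the preceding interval, $b_n$ is the first time in $C_{\theta_n'}$, and $a_n$ is the last earlier time in $C_{\theta_n}$. Then $\Delta_{\theta_n}\ge0\ge\Delta_{\theta_n'}$ on $\gamma([a_n,b_n])$. Let $[a,b]$ be the intersection of these intervals. By continuity, $t_*=\lim t_n$ exists and
$$T(\gamma(a))=T(\gamma(b))=t_*,\qquad\rho(\gamma(a))\le c\le\rho(\gamma(b)).$$

We claim that $T\circ\gamma=t_*$ on $[a,b]$. Suppose that it takes a larger value; the other case is symmetric. Then it takes regular values $t'>t>t_*$ different from all $t_n$. Any point of $\gamma([a,b])$ with one of these values lies in a set $C_\theta$ with $\theta_n\prec\theta\prec\theta_n'$ for all $n$. By (4), there is only one such parameter $\theta$ for $t$, and only one, $\theta'$, for $t'$.

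Let $s_1$ and $s_2$ be the first and last times in $[a,b]$ at which $T\circ\gamma=t$. Taking limits along $a_n$ and $b_n$ gives $\Delta_{\theta'}(\gamma(a))\le0\le\Delta_{\theta'}(\gamma(b))$. On $[a,s_1]\cup[s_2,b]$ we have $T\circ\gamma\le t$, so $\Delta_{\theta'}\circ\gamma$ has no zero there. Hence $\Delta_{\theta'}$ has opposite signs at $\gamma(s_1)$ and $\gamma(s_2)$. Both points lie in the connected set $C_\theta$, which misses $C_{\theta'}$. This contradiction proves the claim.

By the intermediate value theorem, $\gamma$ meets $B=\{f\in P:\rho(f)=c,\ T(f)=t_*\}$. This set does not depend on $\gamma$.

*Step 3. No level set of $\Gamma$ can do this.* Let $\Omega$ be the set of points joined to $C_{\theta_1}$ by a path in $P\setminus B$. The cone $\Omega\cup B$ is convex. Indeed, a segment with endpoints in $\Omega\cup B$ meets $B$ in a subsegment or not at all, so each of its other points is joined within $P\setminus B$ to an endpoint in $\Omega$. The cone is also relatively $\|\cdot\|_k$-closed, since every point of $P\setminus B$ has a convex $\|\cdot\|_k$-neighbourhood in $P$ that misses $B$.

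As $\Omega\cup B$ contains $C_{\theta_1}$, it equals $P$ by Lemma A.1(ii). By Step 2, $C_{\theta_1'}$ misses $\Omega$, so it lies in $B$. Lemma A.1(ii) now gives $B=P$. Then $T$ is constant, a contradiction.

*Step 4. Proof of (2).* Each regular $t\in T(\mathcal M)$ is interior to the interval $T(\mathcal M)$, so it is attained on $P$. Since there are no ties, $\{f\in P:T(f)=t\}$ is a single set $C_{\theta(t)}$.

Let $f_1,f_2\in P$ satisfy $T(f_i)>t$, and choose a regular $t'>t$ below both values. A segment from $f_i$ to $C_{\theta(t)}$ meets the connected set $C_{\theta(t')}$ first. So $\Delta_{\theta(t)}$ has the same sign at $f_1$ and $f_2$. Its sign is likewise constant on $\{T<t\}$. Both signs occur by Lemma A.1(iii), so (2) holds on $P$ with some sign $\sigma(t)$.

If $t<t'$ had different signs, the disjoint sets $\{T<t\}$ and $\{T>t'\}$ would both be of the form $P_\theta^+$ or both of the form $P_\theta^-$. This contradicts Lemma A.1(iii). Hence $\sigma$ is constant, and we may assume $\sigma=1$.

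Now let $F\in\mathcal M$ and $\theta=\theta(t)$. If $\Delta_\theta(F)>0$, then $T\ge t$ near $F$ by density of $\mathcal D$. Since $t$ is not a local extreme value, $T(F)>t$. The case $\Delta_\theta(F)<0$ is symmetric. If $\Delta_\theta(F)=0$, mix $F$ with densities from $P_\theta^+$ and from $P_\theta^-$, translated to have the same $m_\theta$ as $F$. This gives both signs of $\Delta_\theta$ arbitrarily near $F$, so $T(F)=t$. This proves (2).

Finally, suppose that $F\le_cG$ and $T(G)<T(F)$. A regular $t$ between these values gives $\Delta_{\theta(t)}(F)>0>\Delta_{\theta(t)}(G)$, contrary to Proposition 2.1(ii). ∎

*Proof of Corollary 3.3.* A mixture of two distributions with the same $\mathrm{VaR}_\alpha$ has that quantile too, and its value of $R_q$ lies between their two values. This proves sufficiency.

For necessity, let $t\in T(\mathcal M)$ be regular and $\theta=\theta(t)$. By Theorem 3.1, $\mathrm{VaR}_\alpha$ equals a constant $r$ on $A_{\theta,0}$, so $\mathbb 1_{\{x\le r\}}-\alpha\in W_{\theta,0}$. This forces $r=0$, $p=0$ and $m_\theta=\mathrm{VaR}_\alpha$. Thus $\Delta_\theta$ has the sign of $R_q-\kappa\lambda^q$.

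Suppose that two regular values had parameters $\theta,\theta'$ with $q\ne q'$. Then $W_{\theta,0}+W_{\theta',0}$ is spanned by three sign-changing homogeneous functions of distinct degrees. Each non-zero member has opposite signs near $\pm\infty$. By Lemma A.1(i), $A_{\theta,0}$ meets $A_{\theta',0}$, which is impossible. So $q$ does not depend on $t$.

By (2), $T(F)<T(G)$ now implies $\sigma R_q(F)<\sigma R_q(G)$. Hence $T$ is a monotone function of $R_q$. ∎

### A.3 Proofs in Section 4

*Proof of Theorem 4.1.* (i) If $T$ were a function of a continuous scalar $\Gamma$ with CxLS, each level set would span a space of codimension at most one, by Lemma A.2. The range of $T$ on $P$ is uncountable, so Lemma A.3 applied to $(\Gamma,0)$ gives a level set whose span has codimension two. This is a contradiction.

(ii) Suppose that $T$ is of kurtosis type and satisfies the assumptions of Theorem 3.1. The even members of $\mathcal D$ form a convex set that is dense among the even densities in $\mathcal M$. So $T$ takes a regular value $t$ at an even $f\in\mathcal D$.

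Write $f\in A_{\theta,m}$ with $\theta\in\Theta_t$. Reflection maps $A_{\theta,m}$ onto $A_{\bar\theta,-m}$, where $\bar\theta=(p,q,1/\kappa,1/\lambda)$. Since $T$ is invariant under reflection, $\bar\theta\in\Theta_t$. Both sets contain $f$, so (3) gives $m=0$ and $\kappa=\lambda=1$. Then $W_{\theta,0}$ consists of odd functions, and $A_{\theta,0}$ contains every even member of $P$. By density and translation invariance, $T=t$ on all symmetric distributions, a contradiction.

(iii) The first three moments and the three quartiles give the upper bounds. Suppose that two dimensions suffice, and choose $f\in\mathcal D$ with a regular value $t\ne0$. Then $T$ is constant on some $A_{\theta,m}$ containing $f$. Both functionals have a Gateaux derivative $v\mapsto\int Iv$ at $f$, where $I$ is the influence function. Therefore $I\in W_{\theta,m}$.

For Bowley's skewness, the partial derivatives with respect to the three quartiles are non-zero, so $I$ has three jumps. A member of $W_{\theta,m}$ has at most one.

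For the moment skewness, in the standardized variable $z=(x-\mathbb EX)/\mathrm{SD}(X)$,
$$I=z^3-\tfrac32tz^2-3z+\tfrac12t .$$
By Lemma A.1(iv), this cubic is odd about some point, so it vanishes at its inflection point $z=t/2$. Its value there is $-t-t^3/4\ne0$, a contradiction. ∎

*Proof of Proposition 4.2.* Put $N_\pm(m)=(\mathbb E(X-m)_\pm^q)^{1/q}$ and $\beta=2q/(q+1)>1$. With $w=e^z/(1+e^z)$, the expected score is
$$w^{-(q-1)/2}N_+^q+(1-w)^{-(q-1)/2}N_-^q .$$
Its infimum over $z$ is $(N_+^\beta+N_-^\beta)^{(q+1)/2}$. If $N_+,N_->0$, the infimum is attained only at $z=\beta\log(N_+/N_-)$.

Each $N_\pm$ is convex, and strictly monotone where it is positive. The two open half-lines on which they are positive cover $\mathbb R$. Hence $N_+^\beta+N_-^\beta$ is strictly convex and coercive, with a unique minimizer $\mu$.

If $x_0=\text{ess-inf}\,X$ is finite, then $N_-^\beta(m)\le(m-x_0)_+^\beta$, so $N_-^\beta$ has derivative zero at $x_0$. The derivative of $N_+^\beta$ there is negative, so $\mu>x_0$. Similarly $\mu<\text{ess-sup}\,X$. The score therefore has the unique minimizer $(\mu,Z)$, where
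$$Z=\beta\log\frac{N_+(\mu)}{N_-(\mu)}.$$

This formula shows that $Z$ is location-scale invariant and changes sign under reflection. Under Wasserstein convergence of order $q$, the functions $N_\pm$ converge uniformly. By convexity and uniqueness the minimizers converge too, so $(\mu,Z)$ is Wasserstein continuous.

For a Bernoulli distribution with mean $\varepsilon$, the first-order condition gives $Z=\frac2{q-1}\log\frac{1-\varepsilon}{\varepsilon}$. By approximation, $Z$ is non-constant on $\mathcal M$. The pair is elicitable, so it has CxLS, and Theorem 3.2 shows that $Z$ is monotone in the convex transform order.

To find the direction, let $X_\delta$ be a uniform variable on $\{-1,0,1\}$ plus independent $N(0,\delta^2)$ noise, and let $Y_\delta=(X_\delta)_++\delta X_\delta$. Then $X_\delta\le_cY_\delta$ and $Z(X_\delta)=0$, while $Z(Y_\delta)\to\frac2{q-1}\log2>0$ as $\delta\downarrow0$. So $Z$ is increasing. ∎

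*Proof of Proposition 4.3.* Let $H(a,b)=\mathbb E\sqrt{1+(aX-b)^2}$. For fixed $(a,b)$, the expected score has the unique minimizer $z=H(a,b)$, with value $-\exp(\log a-H(a,b))$. It remains to minimize the strictly convex function $H(a,b)-\log a$.

Since $X$ is non-degenerate, $\mathbb E|aX-b|$ is a norm in $(a,b)$. The function therefore tends to infinity both as $a\downarrow0$ and as $a+|b|\to\infty$. So it has a unique minimizer $(a,b)$, and $K=H(a,b)$. As in the previous proof, the triplet is Wasserstein continuous, here of order one. An invertible affine transformation of $X$ changes $Y=aX-b$ at most by a sign, so it preserves $K$.

Let $X$ be symmetric about $0$. Then $b=0$ by uniqueness. The first-order condition in $a$ says that $U=Y^2/\sqrt{1+Y^2}$ has mean one. Since $\sqrt{1+Y^2}=(U+\sqrt{4+U^2})/2$, we obtain
$$K=\tfrac12\big(1+\mathbb E\sqrt{4+U^2}\big).$$
This equals $(1+\sqrt5)/2$ for a symmetric two-point distribution. By Jensen's inequality, it is strictly larger for symmetric members of $\mathcal M$. These approximate the two-point distribution, so $K$ is non-constant on them.

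Finally, let $\tilde a$ and $\tilde U$ correspond to $\varphi(X)$. On $(0,\infty)$, the function $\tilde a\varphi(x)-ax$ changes sign at most once, from negative to positive. The variable $U$ is an increasing function of $|Y|$, and $\mathbb EU=\mathbb E\tilde U=1$. The cut criterion with $h(u)=\sqrt{4+u^2}$ gives $K(\varphi(X))\ge K(X)$. ∎
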